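# Minimax-Optimal Robust Thompson Sampling Against Reward Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits with $N$ arms, dimension $d$ and horizon $T$, in which an attacker with total budget $C$ alters rewards after seeing the chosen arm. The robust Thompson sampling algorithm of Xu, Wang and Singh has regret $\widetilde O(d^{3/2}\sqrt T+d^{3/2}C)$, and the optimistic algorithm CW-OFUL has regret $\widetilde O(d\sqrt T+dC)$. We improve both bounds and determine the optimal dependence on all four parameters. Let $K=\min\{N,d\}$ and $\ell=\min\{\log_2N,d\}$. For adaptive contexts, known $C$ and $T\ge d^2$, the minimax regret is

$$
\min\Big\{T,\ (K\ell)^{1/4}\sqrt{dT}+\min\big\{(Kd^2TC)^{1/3}+dC,\ \sqrt{KTC}\big\}\Big\}
$$

up to powers of $\ln T$. The cube-root term shows that poisoning can cost polynomially more than an additive $dC$. For unknown $C$ we determine the entire trade-off between regret with and without an attack. Both results are attained by sampling from a pseudo-posterior over corrections to a weighted ridge estimator. This sampler is not efficient, so we also give a simple polynomial-time algorithm with regret $\widetilde O(\sqrt{KdT}+\min\{dC,\sqrt{KTC}\})$.

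## 1 Introduction

Linear contextual bandits model repeated choices among a few items, each described by a feature vector. Thompson sampling makes these choices by drawing a random reward model and acting greedily on it. When feedback comes from users, some of it may be forged, and the sampling distribution can be steered toward poor arms. Three results describe what is known in this situation.

- **Robust Thompson sampling.** Xu, Wang and Singh (2024, Theorem 5.1) obtain regret $\widetilde O(d^{3/2}\sqrt T+d^{3/2}C)$ for known $C$. Their guarantee for unknown $C$ covers $C\le\sqrt T$.
- **Robust optimism.** CW-OFUL (He et al., 2022) obtains $\widetilde O(d\sqrt T+dC)$. This is optimal when the number of arms is unrestricted.
- **Finitely many arms without an attacker.** For adaptive contexts and $N\le d$, the nearly minimax rate is $N^{1/4}\sqrt{dT}$ (Jin, 2026).

These results suggest that the optimal regret under attack is $N^{1/4}\sqrt{dT}+dC$. That guess is false. An agent with regret below $d\sqrt T$ must neglect some arms that its confidence ellipsoid cannot exclude. It can test them only occasionally, and occasional tests are cheap to corrupt.

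**This work.** We prove matching upper and lower bounds. For $T\ge d^3$ and $N$ polynomial in $T$, the minimax regret with known $C$ has four regimes.

| Corruption level | Minimax regret, up to logarithms |
|---|---|
| $C\le K^{-1/4}\sqrt{T/d}$ | $K^{1/4}\sqrt{dT}$ |
| $K^{-1/4}\sqrt{T/d}\le C\le\sqrt{KT/d}$ | $(Kd^2TC)^{1/3}$ |
| $\sqrt{KT/d}\le C\le KT/d^2$ | $dC$ |
| $KT/d^2\le C\le T/K$ | $\sqrt{KTC}$ |

With two arms and $C=\sqrt{T/d}$, our polynomial-time algorithm has regret $\widetilde O(\sqrt{dT})$. This improves the bound of Xu et al. by a factor $d$ and that of CW-OFUL by a factor $\sqrt d$. With $N=d$ and $C=d^{-1/4}\sqrt T$, the additive guess predicts $d^{3/4}\sqrt T$, whereas the true rate is $d^{11/12}\sqrt T$.

For unknown $C$, we show that every algorithm is matched up to logarithms, at all budgets simultaneously, by one setting of the single parameter of our main algorithm.

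## 2 Related Work

**Thompson Sampling Algorithms:** Agrawal and Goyal (2013) analyze linear Thompson sampling with adaptive contexts, and Xu et al. (2024) extend their argument to poisoned rewards. Without corruption, variants of the method reach regret $\widetilde O(d\sqrt T)$ (Zhang, 2022; Gopalan, 2026, for fixed arms). Like Li (2013), we allow the posterior to be a multiplicative-weights distribution.

**Robust Bandit Algorithms:** Our weighted estimator is that of He et al. (2022). For a fixed set of arms, Liu et al. (2024) obtain $\widetilde O(\sqrt{dT\ln N}+dC)$. Recent work treats heavy-tailed noise (Tani and Futami, 2026) and adversarial reward vectors (Di and Gu, 2026). Inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Foster et al., 2020) yields $\widetilde O(\sqrt{KT(d+C)})$ if the attack is treated as misspecification. The upper bound in the last row of the table therefore follows from those methods, and Section 4 builds on their argument.

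**Adaptive Contexts:** Jin (2026) is the closest work on the unattacked problem, and we claim no novelty for $C=0$. We include a proof of the unattacked lower bound because we need it for every $N$. Our main algorithm uses EXP4 (Auer et al., 2002) in its linear form (Bubeck et al., 2012). It also uses the device of indexing experts by the mistakes of an online learner (Ben-David et al., 2009). The new part of the upper bound is the control of corruption within this scheme.

**Reward Poisoning Attacks:** Bogunovic et al. (2021) and He et al. (2022) prove lower bounds by concealing the value of a rarely pulled arm. Our attacks share that outline. The cube-root term requires a new coupling, which rotates the agent's remaining uncertainty onto one arm and leaves the other arms unchanged.

## 3 Preliminaries

### 3.1 Linear Contextual Bandit Setting

Let $N\ge2$ and $T\ge d\ge4$. The unknown parameter $\mu$ lies in the unit ball of $\mathbb R^d$. In round $t$ the environment shows contexts $x_1(t),\dots,x_N(t)$ in the unit ball. They are *adaptive*: they may depend on $\mu$, on the past, and on the environment's random seed.

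The agent picks an arm $i(t)$. Its clean reward $r^o(t)$ is $f_t(i(t))$ plus conditionally $1$-sub-Gaussian noise, where $f_t(i)=x_i(t)^\top\mu$. Other noise levels are handled by rescaling. The gaps and the regret are

$$
\Delta_i(t)=\max_jf_t(j)-f_t(i),\qquad \mathcal R(T)=\sum_{t=1}^T\Delta_{i(t)}(t).
$$

The $\sigma$-field $\mathcal F_t$ records everything up to and including the contexts of round $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For $\delta\in(0,1)$ we write

$$
K=\min\{N,d\},\quad \ell=\min\{\log_2N,d\},\quad R_0=(K\ell)^{1/4}\sqrt{dT},\quad L=\ln(4T/\delta).
$$

Then $1\le\ell\le K$ and $\sqrt{dT}\le R_0\le d\sqrt T$. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides powers of $L$, but no dependence on $N$.

### 3.2 Strong Reward Poisoning Attack

The attacker shares the environment's information and also sees $i(t)$ and $r^o(t)$. It then chooses $c(t)$, and the agent observes $r(t)=r^o(t)+c(t)$. The attack has budget $C$ if $\sum_t|c(t)|\le C$ almost surely.

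### 3.3 Thompson Sampling with a Weighted Estimator

Both of our algorithms clip each reward to $[-Y,Y]$, where $Y=1+\sqrt{2\ln(2T)}$, and divide it by $2Y$. If $N>(3T)^d$, Algorithm 2 also keeps only a maximal $1/T$-separated subset of the contexts. In the algorithms and their analysis, all quantities refer to this normalized problem (Lemma A.1).

Fix $\gamma,\beta>0$ and put $x_t=x_{i(t)}(t)$. Define

$$
B_t=I+\sum_{n<t}w_nx_nx_n^\top,\qquad \hat\mu_t=B_t^{-1}\sum_{n<t}w_nx_nr(n),\qquad \hat f_t(i)=x_i(t)^\top\hat\mu_t,
$$

$$
s_i(t)=\|x_i(t)\|_{B_t^{-1}},\qquad s_t=s_{i(t)}(t),\qquad w_t=\min\{1,\gamma/s_t\}.
$$

The nonempty set of *plausible* arms is

$$
A_t=\Big\{i:\ \hat f_t(i)+3\beta s_i(t)\ge\max_j\big(\hat f_t(j)-\beta s_j(t)\big)\Big\}.
$$

Round $t$ is *forced* if $\max_{i\in A_t}s_i(t)>\gamma$, and *free* otherwise. In a forced round both algorithms play the plausible arm with the largest $s_i(t)$, in the spirit of Auer (2002). They differ in how they sample in free rounds.

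## 4 Robust Thompson Sampling in Polynomial Time

A Gaussian perturbation almost never selects an arm that has been badly underestimated. We use independent heavy-tailed perturbations instead; see Abernethy et al. (2015) for their use in adversarial bandits. An arm is then played with probability roughly inverse to its estimated gap.

> **Algorithm 1: Robust Thompson Sampling with Heavy-Tailed Perturbations**
>
> **Params:** $\gamma,\beta,\lambda$. For $t=1,\dots,T$:
> 1. If the round is forced, play the widest plausible arm.
> 2. Otherwise let $\bar f_t(i)$ be $\hat f_t(i)$ clipped to $[-1,1]$. Draw independent $\zeta_i\ge0$ with $\Pr(\zeta_i>u)=1/(1+u)$, and play $\arg\max_{i\in A_t}\{\bar f_t(i)+\lambda\zeta_i\}$.
> 3. Observe the reward and update the estimator.

Given $C$, first replace it by $\max\{C,1\}$. Put $R=\sqrt{KdT}+\min\{dC,\sqrt{KTC}\}$ and choose

$$
\gamma=\begin{cases}d^{3/2}/R,& dC\le\sqrt{KTC},\\ 1,&\text{otherwise,}\end{cases}
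\qquad \beta=\sqrt{10dL}+2\gamma C,\qquad \lambda=\frac R{NT}.
$$

**Theorem 4.1.** *Algorithm 1 uses $O(Nd^2)$ operations per round. Under any attack with known budget $C$, with probability at least $1-\delta$,*

$$
\mathcal R(T)=O\Big(L^2\big(\sqrt{KdT}+\min\{dC,\sqrt{KTC}\}\big)\Big).
$$

**Proof Sketch:** The full proof is in Appendix A. It uses the following event.

**Definition 4.2 (Good Event).** $E^\mu$ is the event that $\|\hat\mu_t-\mu\|_{B_t}\le\beta$ for all $t\le T$.

Consider the first choice of $\gamma$. On $E^\mu$ the forced rounds cost $\widetilde O(\beta d/\gamma)=\widetilde O(R)$. A free round costs $O(N\lambda)$ plus $1/\lambda$ times the squared prediction error of the played arm. The weights keep the sum of these errors at $\widetilde O(d)$ despite the attack.

## 5 Robust Thompson Sampling with Optimal Regret

The ridge estimator can be wrong by about $\sqrt d\,s_i(t)$ on an adaptively chosen context. A short list of corrections along past contexts reduces all these errors to $\alpha s_i(t)$, for a smaller $\alpha$. The right list depends on $\mu$, so the agent maintains a pseudo-posterior over lists.

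The algorithm takes a target $R\in[R_0,T]$ and does not use $C$. Set

$$
\alpha=\frac R{\sqrt{dT}},\qquad \gamma=\max\Big\{\frac{d^{3/2}}R,\frac d{\sqrt{KT}}\Big\},\qquad \beta=6\sqrt L\,\frac{\gamma R}d,
$$

$$
\varepsilon=\min\Big\{1,\frac{\gamma^2R}d\Big\},\qquad p_0=\frac R{4T},\qquad p_1=\frac{p_0}\varepsilon,\qquad \eta=\frac R{26KT}.
$$

Let $\mathcal W$ be the set of lists of at most $10dL+16T$ triples $(n,j,\varsigma)\in[T]\times[N]\times\{\pm1\}$. The prior is $\nu_1(\omega)\propto(4NT)^{-|\omega|}$. Any list $\omega$ defines a correction, a parameter and an arm:

$$
z_t(\omega)=\alpha\sum_{(n,j,\varsigma)\in\omega,\ n\le t}\varsigma\,\frac{x_j(n)}{s_j(n)},\qquad \tilde\mu_t(\omega)=\hat\mu_t+B_t^{-1}z_t(\omega),
$$

$$
a_t(\omega)=\arg\max_{i\in[N]}\big\{x_i(t)^\top\tilde\mu_t(\omega)+\alpha s_i(t)\big\}.
$$

Here $0/0=0$, and ties go to the smallest index.

In a free round, define $\phi_i\in\mathbb R^{2d+2}$ by $\phi_i=(1,x_i(t),0,0)$ for $i\in A_t$ and $\phi_i=(0,0,1,x_i(t))$ otherwise. These vectors span at most $3K$ dimensions. Let $\pi_{0,t}$ be an optimal design (Lemma D.3) for all of them, and $\pi_{1,t}$ an optimal design for those with $i\in A_t$.

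> **Algorithm 2: Robust Thompson Sampling with Learned Corrections**
>
> **Params:** target $R$. For $t=1,\dots,T$:
> 1. If the round is forced, play the widest plausible arm, observe the reward, set $\nu_{t+1}=\nu_t$, and go to step 5.
> 2. With probability $1-p_0-p_1$, sample $\omega\sim\nu_t$ and play $a_t(\omega)$. With probabilities $p_0$ and $p_1$, draw the arm from $\pi_{0,t}$ and $\pi_{1,t}$ respectively. Let $P_t$ be the resulting law of $i(t)$.
> 3. Observe $r(t)$. With $\Sigma_t=\sum_iP_t(i)\phi_i\phi_i^\top$, $H_t(i,j)=\phi_i^\top\Sigma_t^\dagger\phi_j$ and $b_t(i)=\min\{2,2\alpha s_i(t)\}$, set $y_t(i)=\eta\big(H_t(i,i(t))\,r(t)+b_t(i)\big)$.
> 4. Set $\nu_{t+1}(\omega)\propto\nu_t(\omega)\big/\big(1-y_t(a_t(\omega))\big)$.
> 5. Update the estimator.

The guarantee is expressed through the function

$$
\Phi(R,C)=R+\frac{KTC}R\cdot\begin{cases}\min\{1,d^2/R\},&C\le R/d,\\ 1,&C>R/d.\end{cases}
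$$

**Theorem 5.1.** *Let $R\in[R_0,T]$. For every $C\ge0$ and every attack with budget $C$, with probability at least $1-\delta$, Algorithm 2 satisfies*

$$
\mathcal R(T)=O\big(L^{5/2}\,\Phi(R,C)\big).
$$

**Proof Sketch:** The full proof is in Appendix B. A potential argument produces a list of $\widetilde O((d+\varepsilon C)/\alpha^2)$ corrections that is accurate on every arm in every round. The pseudo-posterior competes with this list.

If $C\le R/d$, the list always recommends a plausible arm, and plausible arms have gap $\widetilde O(\varepsilon)$ in free rounds. The agent can afford to test them $1/\varepsilon$ times more often than other arms, which scales the attacker's influence by $\varepsilon$. The two blocks of $\phi_i$ prevent corruption of rarely tested arms from entering the estimates of plausible ones. If $C>R/d$, the event $E^\mu$ may fail, but the list remains accurate and the slower testing rate still limits the damage.

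**Known corruption level $C$:** Put

$$
G(C)=\min\big\{(Kd^2TC)^{1/3}+dC,\ \sqrt{KTC}\big\}
$$

and take $R=R_0+G(C)$. If this exceeds $T$, the trivial bound $2T$ suffices. Otherwise, either $R^2\ge KTC$, or both $R\ge dC$ and $R^3\ge Kd^2TC$. In each case $\Phi(R,C)\le2R$, so the regret is $\widetilde O(R_0+G(C))$.

**Unknown corruption level $C$:** The agent chooses the regret $R$ that it accepts in the absence of an attack. Theorem 5.1 then covers every budget. The next section shows that this trade-off is the best possible.

## 6 Matching Lower Bounds

For an algorithm $\mathsf A$, let $\mathfrak R_{\mathsf A}(C)$ be its worst-case expected regret over environments and attacks with budget $C$.

**Theorem 6.1.** *Let $T\ge d^2$, let $\mathsf A$ be any algorithm, and put $R=\mathfrak R_{\mathsf A}(0)$. Then $R=\Omega\big(R_0/(\ln d)^{1/4}\big)$, and for every $C\ge0$,*

$$
\mathfrak R_{\mathsf A}(C)=\Omega\Big(\frac{\min\{T,\Phi(16R,C)\}}{\ln T}\Big).
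$$

**Corollary 6.2.** *Let $T\ge d^2$. The following hold up to powers of $\ln T$.*

1. *The minimax regret $\inf_{\mathsf A}\mathfrak R_{\mathsf A}(C)$ equals $\min\{T,R_0+G(C)\}$.*
2. *For every $\mathsf A$ there is one target with which Algorithm 2 has worst-case expected regret at most $\mathfrak R_{\mathsf A}(C)$ for all $C$ simultaneously.*

**Proof Sketch:** The full proofs are in Appendix C. The main case is $C\le16R/d$. In each of $q$ phases the environment offers a safe arm and about $K$ fresh arms with gap about $\tau\asymp\min\{1,d^2/R\}$. The agent pulls the fresh arms only $O(R/\tau)$ times, which leaves uncertainty of length about $\tau$ in $\mu$.

In one phase we rotate that uncertainty onto a rarely pulled arm. This makes the arm optimal without changing the law of the past. Concealing it costs $O(R/(qK))$, and missing it costs the agent about $\tau T/q$. We take $q\asymp R/(KC)$.

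## 7 Conclusion and Limitation

We have determined, up to powers of $\ln T$, the regret of $N$-armed linear contextual bandits under strong reward poisoning, for both known and unknown budgets.

Algorithm 2 maintains exponentially many weights. Algorithm 1 is efficient, and it is optimal when $N=O(1)$ or $C\ge\max\{d,\sqrt{KT/d}\}$, but not in general. Both algorithms add explicit exploration to non-Gaussian sampling, so the results do not apply to the Gaussian sampler of Xu et al. The lower bounds need $T\ge d^2$, and those giving $R_0$ and the cube-root term use adaptive contexts. We do not settle the case of contexts fixed in advance.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- J. Abernethy, C. Lee, A. Tewari. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.
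- S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS, 1955.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.
- S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- Q. Di, Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.
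- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
- L. Li. Generalized Thompson sampling for contextual bandits. arXiv:1310.7163, 2013.
- H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. NeurIPS, 2024.
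- N. Tani, F. Futami. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596, 2026.
- Y. Xu, Z. Wang, G. Singh. Robust Thompson sampling algorithms against reward poisoning attacks. arXiv:2410.19705, 2024.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.

## Appendix A: Proof for Section 4

### A.1 Proof of Theorem 4.1

The five lemmas below are used for both algorithms. They are proved in Appendix A.2.

**Lemma A.1 (Normalization).** *After preprocessing, the agent faces an instance with parameter $\mu/(2Y)$ and budget $\max\{C,1\}$, in which $r^o(t),r(t)\in[-1,1]$ and the noise is conditionally centered. For Algorithm 2 we may assume $\ln(4NT)\le2\ell L$. The original regret is at most $1$ plus $2Y$ times the normalized regret.*

We work in the normalized instance through the end of Appendix B. In particular $|c(t)|\le2$.

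**Lemma A.2 (Widths).** *We have $\sum_tw_ts_t^2\le2dL$, and*

$$
\sum_{t:s_t>\gamma}s_t\le\frac{2dL}\gamma,\qquad \#\{t:s_t>\gamma\}\le\frac{2dL}{\gamma^2},\qquad \sum_ts_t\le\sqrt{2dTL}+\frac{2dL}\gamma.
$$

For $z\in\mathbb R^d$ define $u_t(z)=\hat\mu_t+B_t^{-1}z-\mu$ and $V_t(z)=\|u_t(z)\|_{B_t}^2$. Note that $V_1(0)\le1\le dL$.

**Lemma A.3 (Potential).** *Let $z_t$ be $\mathcal F_t$-measurable and put $e_t=x_t^\top u_t(z_t)$. With probability at least $1-e^{-L}$, for all $n\le T$,*

$$
\sum_{t\le n}\big(V_{t+1}(z_t)-V_t(z_t)\big)\le9dL+\sum_{t\le n}w_t\Big(2|c(t)||e_t|-\frac{e_t^2}4\Big).
$$

**Lemma A.4 (Estimation).** *Let $\beta_C=\sqrt{10dL}+2\gamma C$. With probability at least $1-e^{-L}$, we have $\|\hat\mu_t-\mu\|_{B_t}\le\beta_C$ for all $t$, and*

$$
\sum_tw_t\big(x_t^\top(\hat\mu_t-\mu)\big)^2\le\min\{4\beta_C^2,\ 80dL+128C\}.
$$

**Lemma A.5 (Plausible arms).** *On $E^\mu$, every arm with $\Delta_i(t)\le2\beta s_i(t)$ belongs to $A_t$. The forced rounds have total regret at most $12\beta dL/\gamma$. In a free round every arm of $A_t$ has gap at most $6\beta\gamma$.*

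*Proof of Theorem 4.1.* We work on the event of Lemma A.4, which implies $E^\mu$. Fix a free round and omit $t$. An optimal arm $i^*$ lies in $A_t$. For $i\in A_t$, let $P(i)$ be its probability of being played, and put

$$
\hat\Delta_i=\max_{j\in A_t}\bar f(j)-\bar f(i),\qquad \bar e(i)=\bar f(i)-f(i),\qquad S=\sum_iP(i)\bar e(i)^2.
$$

Arm $i$ can win only if $\lambda\zeta_i\ge\hat\Delta_i$. It does win if $\zeta_i>N+\hat\Delta_i/\lambda$ and all other $\zeta_j$ are at most $N$. Since $(N/(N+1))^N\ge1/3$,

$$
\frac{\lambda}{3\big((N+1)\lambda+\hat\Delta_i\big)}\le P(i)\le\frac\lambda{\lambda+\hat\Delta_i}.
$$

These bounds and the AM–GM inequality give

$$
\sum_iP(i)\hat\Delta_i\le N\lambda,\qquad \sum_iP(i)\bar e(i)\le\lambda+\frac S{4\lambda},
$$

$$
|\bar e(i^*)|\le\frac\lambda{3P(i^*)}+\frac{3P(i^*)\bar e(i^*)^2}{4\lambda}\le(N+1)\lambda+\hat\Delta_{i^*}+\frac{3S}{4\lambda}.
$$

Because $\Delta_i=\hat\Delta_i-\hat\Delta_{i^*}+\bar e(i)-\bar e(i^*)$, the conditional expected regret of the round is at most $3N\lambda+S/\lambda$.

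Apply Lemma D.1 with $W_t=-\bar e_t(i(t))^2/8\in[-1/2,0]$ in free rounds and $W_t=0$ otherwise. Since $\ln(1+W_t)\ge2W_t$,

$$
\sum_{\text{free }t}S_t\le2\sum_{\text{free }t}\bar e_t(i(t))^2+8L.
$$

In free rounds $w_t=1$, and clipping can only reduce the prediction error. By Lemmas A.4 and D.2, the regret of the free rounds is therefore

$$
O\Big(R+\sqrt{TL}+\frac{NT}R\min\{\beta^2,\ dL+C\}\Big).\tag{1}
$$

Suppose first that $dC\le\sqrt{KTC}$. Then $\gamma C\le\sqrt d$, so $\beta=O(\sqrt{dL})$ and the forced rounds cost $O(L^{3/2}R)$. If $N\le d$, then (1) is $O(LR)$ because $R^2\ge NdT$. If $N>d$, Lemma A.5 bounds the cost of the free rounds by $6\beta\gamma T=O(\sqrt L\,d^2T/R)=O(\sqrt LR)$.

Suppose next that $dC>\sqrt{KTC}$. Then $\gamma=1$ and no round is forced. If $N\le d$, then (1) is $O(LR)$ because $R^2\ge NT(d+C)$. If $N>d$, then $dC>T$, so $R>T$ and the claim is trivial.

We used three events, each failing with probability at most $e^{-L}$. Undoing the normalization costs a factor $O(\sqrt L)$. Replacing $C$ by $\max\{C,1\}$ at most doubles $R$. Rank-one updates of $B_t^{-1}$ give the running time. ∎

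### A.2 Proofs of Lemmas A.1–A.5

*Proof of Lemma A.1.* Write $[\cdot]$ for clipping to $[-Y,Y]$, and let

$$
h_t=f_t(i(t))-\mathbb E\big[[r^o(t)]\mid\mathcal F_t,i(t)\big].
$$

The sub-Gaussian tail bound gives $|h_t|\le\int_{Y-1}^\infty2e^{-u^2/2}du\le1/T$.

Regard $([r^o(t)]+h_t)/(2Y)$ as the clean reward. It lies in $[-1,1]$ and has conditional mean $x_t^\top\mu/(2Y)$. It differs from the observation $[r(t)]/(2Y)$ by at most $(|c(t)|+1/T)/(2Y)$. These differences sum to at most $\max\{C,1\}$.

A $1/T$-separated subset of the unit ball has at most $(3T)^d$ points, and restricting to a maximal one costs at most $1/T$ per round. Padding it with repeated arms to size $(3T)^d$ leaves $K$ and $\ell$ unchanged. We may thus assume $\ln N\le\ell L$. ∎

*Proof of Lemma A.2.* This is the elliptical potential argument (Abbasi-Yadkori et al., 2011). We have $\det B_{t+1}=(1+w_ts_t^2)\det B_t$, $\det B_{T+1}\le(1+T)^d$ and $w_ts_t^2\le1$. The first claim follows from $y\le2\ln(1+y)$ on $[0,1]$.

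If $s_t>\gamma$, then $w_ts_t^2=\gamma s_t>\gamma^2$, which gives the next two claims. In the remaining rounds $w_t=1$, and Cauchy–Schwarz gives the last one. ∎

*Proof of Lemma A.3.* We use a weighted form of the recursion of Dani et al. (2008). Put $\xi_t=r^o(t)-x_t^\top\mu$ and $g_t=\xi_t+c(t)=r(t)-x_t^\top\mu$, so that $|g_t|\le2$. Then

$$
B_{t+1}u_{t+1}(z_t)=B_tu_t(z_t)+w_tg_tx_t.
$$

With $v_t=w_t/(1+w_ts_t^2)\in[w_t/2,w_t]$, the Sherman–Morrison formula yields

$$
V_{t+1}(z_t)-V_t(z_t)=v_t\big(-e_t^2+2g_te_t+w_ts_t^2g_t^2\big).
$$

The last terms sum to at most $8dL$ by Lemma A.2.

Given $\mathcal F_t$ and $i(t)$, the number $v_te_t$ is fixed, and $\xi_t$ is centered and lies in an interval of length $2$. By Hoeffding's lemma, $\exp\sum_{t\le n}(v_te_t\xi_t/2-v_t^2e_t^2/8)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$, for all $n$,

$$
\sum_{t\le n}2v_te_t\xi_t\le\frac12\sum_{t\le n}v_t^2e_t^2+4L.
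$$

Finally, $-v_t+v_t^2/2\le-w_t/4$ and $4L\le dL$. ∎

*Proof of Lemma A.4.* Take $z_t=0$ in Lemma A.3. For all $n$,

$$
V_{n+1}(0)+\frac14\sum_{t\le n}w_te_t^2\le10dL+2\sum_{t\le n}w_t|c(t)||e_t|.
$$

Let $m^2=\max_{t\le T+1}V_t(0)$. Since $w_t|e_t|\le w_ts_tm\le\gamma m$, the right side is at most $10dL+2\gamma Cm$. Hence $m\le\beta_C$, and the right side is at most $\beta_C^2$. For the other bound, use $2|c||e|\le e^2/8+8c^2\le e^2/8+16|c|$. ∎

*Proof of Lemma A.5.* On $E^\mu$ we have $|\hat f(i)-f(i)|\le\beta s_i$ for all $i$. If $\Delta_i\le2\beta s_i$, then

$$
\hat f(i)+3\beta s_i\ge f(i^*)\ge\hat f(j)-\beta s_j\quad\text{for all }j,
$$

so $i\in A_t$. In particular $i^*\in A_t$. Conversely, $i\in A_t$ implies $\Delta_i\le4\beta s_i+2\beta s_{i^*}\le6\beta\max_{j\in A_t}s_j$. This maximum is at most $\gamma$ in a free round. In a forced round it equals $s_t>\gamma$, and Lemma A.2 applies. ∎

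## Appendix B: Proof for Section 5

### B.1 Proof of Theorem 5.1

Since $\gamma\ge\sqrt{d/T}$ and $R_0\le R\le T$, the parameters satisfy

$$
\max\{\alpha,\sqrt d\}\le\frac{\gamma R}d\le\beta,\qquad \frac{\gamma^2R}d=\max\Big\{\frac{d^2}R,\frac{dR}{KT}\Big\},\qquad \varepsilon\ge\frac RT,\qquad \alpha^2\ge\ell,\qquad \frac{KT}R\le R.\tag{2}
$$

In particular $p_0\le p_1\le1/4$, and $\beta\ge\beta_C$ whenever $C\le R/d$. Also $R\ge d$, so $\Phi(R,1)\le2R$ and we may assume $C\ge1$.

Let $Q_t$ be the law of $a_t(\omega)$ under $\omega\sim\nu_t$. Then $Q_t\le2P_t$.

We build a comparison list $\omega^*$, which is used only in the analysis. In round $t$, after the contexts arrive, let $z$ be the correction given by the list built so far. While some arm has $|x_i(t)^\top u_t(z)|>\alpha s_i(t)$, take the first such arm, append $\big(t,i,-\operatorname{sign}(x_i(t)^\top u_t(z))\big)$, and update $z$. Write $z_t^*=z_t(\omega^*)$ and $a_t^*=a_t(\omega^*)$. Both are $\mathcal F_t$-measurable, because later triples do not affect them.

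**Lemma B.1 (A short accurate list).** *The construction terminates, and $\Delta_{a_t^*}(t)\le b_t(a_t^*)$ for every $t$. With probability at least $1-e^{-L}$, we have $\omega^*\in\mathcal W$ and $|\omega^*|\le(10dL+8\varepsilon C)/\alpha^2$.*

**Lemma B.2 (Influence of one reward).** *In a free round, omitting $t$, the following hold for all $i,j$.*

1. *$|H(i,j)|\le3K/p_0$, and $|H(i,j)|\le3K/p_1$ if $i\in A_t$.*
2. *$\sum_jP(j)H(i,j)f(j)=f(i)$.*
3. *$\sum_iP(i)H(i,j)^2=H(j,j)$ and $\sum_jP(j)H(j,j)\le3K$.*
4. *$|\sum_iQ(i)H(i,j)|\le13K$.*

Part 1 gives $|y_t(i)|\le\eta(12KT/R+2)\le1/2$, so the update is well defined.

**Lemma B.3 (Regret of the pseudo-posterior).** *With probability at least $1-2e^{-L}$, if $\omega^*\in\mathcal W$, then*

$$
\sum_{\text{free }t}\sum_iQ_t(i)\big(\Delta_i(t)-b_t(i)\big)\le\frac{2\ell L|\omega^*|+3L}\eta+32K\eta T+26KC+2\sum_{\text{free }t}|H_t(a_t^*,i(t))||c(t)|.
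$$

*Proof of Theorem 5.1.* We work on the events of Lemmas A.4, B.1 and B.3. Let $\chi=\varepsilon$ if $C\le R/d$ and $\chi=1$ otherwise. Put

$$
U=R+\chi\frac{KTC}R.
$$

If $C>R/d$, then $U=\Phi(R,C)$. Otherwise (2) gives $U\le\Phi(R,C)+dC\le2\Phi(R,C)$. It suffices to bound the normalized regret by $O(L^2U)$.

*Posterior sampling.* If $C\le R/d$, then $E^\mu$ holds and $\Delta_{a_t^*}(t)\le2\beta s_{a_t^*}(t)$. Lemma A.5 then gives $a_t^*\in A_t$. So for every $C$, Lemma B.2(1) gives

$$
|H_t(a_t^*,i(t))|\le12\chi KT/R.
$$

By Lemma B.1 and $\alpha^2\ge\ell$,

$$
\frac{\ell L|\omega^*|}\eta=O\Big(L^2\frac{K\ell d^2T^2}{R^3}+L\varepsilon\frac{KTC}R\Big)=O(L^2U),
$$

where we used $K\ell d^2T^2=R_0^4\le R^4$. By (2), we also have $1/\eta\le26R$, $K\eta T\le R$ and $KC\le\varepsilon KTC/R$. The right side of Lemma B.3 is therefore $O(L^2U)$.

*Bonuses.* Lemma A.2 and (2) give

$$
\sum_{\text{free }t}b_t(i(t))\le2\alpha\big(\sqrt{2dTL}+2dL/\gamma\big)=O(LR).
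$$

*Exploration.* The component $\pi_{0,t}$ contributes at most $2p_0T\le R$ to the sum of conditional expected regrets. For $\pi_{1,t}$ and the forced rounds there are two cases.

- If $C\le R/d$, plausible arms in free rounds have gap at most $\min\{2,6\beta\gamma\}\le36\sqrt L\,\varepsilon$. Hence $\pi_{1,t}$ contributes at most $9\sqrt LR$. The forced rounds cost at most $12\beta dL/\gamma=72L^{3/2}R$.
- If $C>R/d$, then $\pi_{1,t}$ contributes at most $2p_1T\le R+KT/d$ by (2). There are at most $2dL/\gamma^2\le2LKT/d$ forced rounds. Both costs are $O(LU)$, since $KT/d<KTC/R$.

Apply Lemma D.2 to $\Delta_{i(t)}(t)-b_t(i(t))\in[-2,2]$ over the free rounds. Split its conditional expectation according to $P_t=(1-p_0-p_1)Q_t+p_0\pi_{0,t}+p_1\pi_{1,t}$, and add back the bonuses and the forced rounds. The normalized regret is $O(L^2U)+O(\sqrt{TL})=O(L^2U)$.

The total failure probability is at most $5e^{-L}\le\delta$. Lemma A.1 supplies the remaining factor $O(\sqrt L)$. ∎

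### B.2 Proof of Lemma B.1

Appending $(t,i,\varsigma)$ changes $V_t(z)$ by

$$
2\varsigma\alpha\,\frac{x_i(t)^\top u_t(z)}{s_i(t)}+\alpha^2<-\alpha^2.
$$

Since $V_t\ge0$, the loop terminates. At that point $|x_i(t)^\top u_t(z_t^*)|\le\alpha s_i(t)$ for all $i$. The definition of $a_t^*$ then gives

$$
f_t(a_t^*)+2\alpha s_{a_t^*}(t)\ge\max_i\big\{x_i(t)^\top\tilde\mu_t(\omega^*)+\alpha s_i(t)\big\}\ge\max_if_t(i).
$$

Every gap is at most $2$, so $\Delta_{a_t^*}(t)\le b_t(a_t^*)$.

Now apply Lemma A.3 to $z_t^*$. The quantity $w_t(2|c(t)||e_t|-e_t^2/4)$ has two upper bounds. Maximizing over $e_t$ gives $4c(t)^2\le8|c(t)|$. Using $w_t|e_t|\le\alpha w_ts_t\le\alpha\gamma\le\gamma^2R/d$ gives $2|c(t)|\gamma^2R/d$. It is therefore at most $8\varepsilon|c(t)|$.

Telescoping over the corrections and the estimator updates,

$$
0\le V_{T+1}(z_T^*)\le1-\alpha^2|\omega^*|+9dL+8\varepsilon\sum_t|c(t)|.
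$$

Both remaining claims follow, since $\sum_t|c(t)|\le\min\{C,2T\}$ and $\alpha\ge1$. ∎

### B.3 Proof of Lemma B.2

By Lemma D.3, $\phi_i\phi_i^\top\preceq(3K/p_0)\Sigma$ for all $i$. Thus $\phi_i$ lies in the range of $\Sigma$ and $H(i,i)\le3K/p_0$. Similarly $H(i,i)\le3K/p_1$ for $i\in A_t$. The matrix $\Sigma$ is block diagonal, so $H(i,j)=0$ when exactly one of $i,j$ is plausible. Part 1 follows from $H(i,j)^2\le H(i,i)H(j,j)$.

For every vector $\vartheta$,

$$
\sum_jP(j)H(i,j)\,\phi_j^\top\vartheta=\phi_i^\top\Sigma^\dagger\Sigma\vartheta=\phi_i^\top\vartheta.\tag{3}
$$

Taking $\vartheta=(0,\mu,0,\mu)$ gives part 2. Part 3 follows from $\Sigma^\dagger\Sigma\Sigma^\dagger=\Sigma^\dagger$ and $\operatorname{tr}(\Sigma^\dagger\Sigma)=\operatorname{rank}\Sigma\le3K$.

Taking $\vartheta=(1,0,1,0)$ in (3) and using the symmetry of $H$ gives $\sum_iP(i)H(i,j)=1$. By part 1, each of the components $p_0\pi_0$ and $p_1\pi_1$ contributes at most $3K$ to this sum in absolute value. Hence $|\sum_iQ(i)H(i,j)|\le2(1+6K)\le13K$. ∎

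### B.4 Proof of Lemma B.3

All sums over $t$ run over free rounds. Let $y_t^o$ be $y_t$ with $r^o(t)$ in place of $r(t)$. Then $|y_t^o(i)|\le1/2$, and $\mathbb E_ty_t^o(i)=\eta(f_t(i)+b_t(i))$ by Lemma B.2(2).

Let $Z_t=\sum_iQ_t(i)/(1-y_t(i))$ be the normalizer of the update. The normalizer of the prior is at most $2$. Since $\nu_{T+1}(\omega^*)\le1$, we have pathwise

$$
-\sum_t\ln\big(1-y_t(a_t^*)\big)-\sum_t\ln Z_t\le\ln\frac1{\nu_1(\omega^*)}\le2\ell L|\omega^*|+L.\tag{4}
$$

The function $\ln(1-y)$ is $2$-Lipschitz on $[-1/2,1/2]$. Lemma D.1 with $W_t=-y_t^o(a_t^*)$ therefore gives

$$
-\sum_t\ln\big(1-y_t(a_t^*)\big)\ge\eta\sum_t\big(f_t(a_t^*)+b_t(a_t^*)\big)-L-2\eta\sum_t|H_t(a_t^*,i(t))||c(t)|.\tag{5}
$$

For $|y|\le1/2$ we have $1/(1-y)\le1+y+2y^2$. Also $y_t(i)^2\le2\eta^2(H_t(i,i(t))^2+4)$. Parts 3 and 4 of Lemma B.2, together with $Q_t\le2P_t$, give $Z_t\le1+W_t'+13K\eta|c(t)|$, where

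$$
W_t'=\sum_iQ_t(i)y_t^o(i)+\eta^2\big(8H_t(i(t),i(t))+16\big)\ge-\tfrac12.
$$

Hence $\ln Z_t\le\ln(1+W_t')+26K\eta|c(t)|$. Lemmas D.1 and B.2(3) now give

$$
\sum_t\ln Z_t\le\eta\sum_t\sum_iQ_t(i)\big(f_t(i)+b_t(i)\big)+32K\eta^2T+L+26K\eta C.\tag{6}
$$

Substitute (5) and (6) into (4), divide by $\eta$, and use $f_t(a_t^*)+b_t(a_t^*)\ge\max_if_t(i)$. ∎

## Appendix C: Proof for Section 6

### C.1 Proof of Theorem 6.1 and Corollary 6.2

Fix $\mathsf A$, and write $\mathfrak R=\mathfrak R_{\mathsf A}$ and $R=\mathfrak R(0)$. Note that $\mathfrak R(C)\ge R$ for all $C$.

All instances below have standard Gaussian noise, and unused slots are filled with repeated arms. When $\mu$ is drawn from a Gaussian prior, we count regret only on the event $\|\mu\|\le1$. That expectation is at most the worst-case regret. We write $\mathbf e_j$ for the coordinate vectors and $\Pi_S$ for the orthogonal projection onto $S$.

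**Lemma C.1 (No attack).** *If $k\ge2$ and $m\ge1$ are integers with $mk\le d/2$ and $k^m\le N$, then $R=\Omega\big((m^2k)^{1/4}\sqrt{dT}\big)$. In particular $R=\Omega(\sqrt{dT})$.*

**Lemma C.2 (Large budget).** *If $C\ge16R/d$, then $\mathfrak R(C)=\Omega(\min\{T,KTC/R\})$.*

**Lemma C.3 (Any budget).** *There is an absolute constant $\kappa$ such that, if $d\ge\kappa\ln T$, then*

$$
\mathfrak R(C)=\Omega\big(\min\{1,d^2/R\}\cdot\min\{T,KTC/R\}\big).
$$

*Proof of Theorem 6.1.* If $N\le d$, take $m=1$ and $k=\min\{N,\lfloor d/2\rfloor\}$. If $N>d$, take $m=\max\{1,\lfloor\ell/(2\log_2d)\rfloor\}\le d/4$ and $k=\lfloor d/(2m)\rfloor$, so that $k^m\le d^m\le N$. In both cases $m^2k=\Omega(K\ell/\ln d)$, and Lemma C.1 gives the first claim.

Since $\mathfrak R(C)\ge R$, only the second term of $\Phi(16R,C)$ remains. Lemma C.2 handles $C>16R/d$. If $C\le16R/d$, then $KTC/R\le16T$, and Lemma C.3 handles $d\ge\kappa\ln T$. If instead $d<\kappa\ln T$, the second term is at most

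$$
\frac{Kd^2TC}{R^2}\le\frac{16KdT}R=O(KR)=O(R\ln T).\qquad∎
$$

*Proof of Corollary 6.2.* Taking $\delta=1/T$ turns Theorem 5.1 into a bound in expectation. The upper bound in part 1 was derived in Section 5.

For the lower bound, it suffices to show that $\Phi(R',C)\ge G(C)/2$ for every $R'>0$. If $C>R'/d$ or $R'\le d^2$, then

$$
\Phi(R',C)=R'+KTC/R'\ge2\sqrt{KTC}.
$$

Otherwise

$$
\Phi(R',C)=R'+Kd^2TC/R'^2\ge\max\{dC,(Kd^2TC)^{1/3}\}.
$$

Part 2 is trivial if $16R\ge T$. Otherwise use the target $R'=\max\{16R,R_0\}\le T$. Theorem 6.1 gives $R'=\widetilde O(R)$. The second term of $\Phi$ is nonincreasing in its first argument, so $\Phi(R',C)=\widetilde O(\Phi(16R,C))$. Regret never exceeds $2T$, so Theorems 5.1 and 6.1 finish the proof. ∎

### C.2 Proof of Lemma C.1

Let $\kappa_1\ge1$ be an absolute constant chosen below. Put

$$
\rho^2=\frac d{\kappa_1T},\qquad \sigma^2=\frac{\rho^2}{32\sqrt k},\qquad n=\Big\lceil\frac m{16\sigma^2}\Big\rceil.
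$$

Draw $\mu\sim\mathcal N(0,\rho^2I)$ and divide time into phases of length $n$, the last possibly shorter. At the start of a phase, let $\mathcal G$ contain the history, the agent's seed, and the vectors $v$, bases and indices drawn below in earlier phases. We maintain the invariant

$$
\mu\mid\mathcal G\sim\mathcal N(\bar\mu,\Gamma),\qquad \Gamma\preceq\rho^2I,\qquad \operatorname{tr}\Gamma^{-1}\le4d/\rho^2.\tag{7}
$$

*The contexts.* By (7), the $mk+1$ smallest eigenvalues of $\Gamma^{-1}$ are at most $8/\rho^2$. Inside the span of their eigenvectors, choose an $mk$-dimensional subspace $S$ orthogonal to $\bar\mu$. Then $\Gamma\succeq4\sigma^2\Pi_S$. We can therefore write $\mu=v+g$, where given $\mathcal G$ the vectors

$$
v\sim\mathcal N(0,\sigma^2\Pi_S),\qquad g\sim\mathcal N(\bar\mu,\Gamma-\sigma^2\Pi_S)
$$

are independent. The environment realizes this by drawing $v$ from its conditional law given $\mu$, $\bar\mu$ and $\Gamma$.

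Split $S$ into orthogonal $k$-dimensional blocks $S_1,\dots,S_m$, chosen before $v$, and let $v_b=\Pi_{S_b}v$. For each $b$, draw $J_b$ uniformly from $[k]$. Then draw an orthonormal basis $(u_{b,i})_{i\le k}$ of $S_b$, uniformly subject to $u_{b,J_b}=v_b/\|v_b\|$. By rotation invariance, the bases, the indices $J_b$, the norms $\|v_b\|$ and $g$ are independent given $\mathcal G$.

Throughout the phase, offer the $k^m$ unit vectors $m^{-1/2}\sum_bu_{b,i_b}$, indexed by $(i_1,\dots,i_m)\in[k]^m$. Their means are

$$
m^{-1/2}\sum_b\big(u_{b,i_b}^\top g+\|v_b\|\mathbf 1\{i_b=J_b\}\big).
$$

The regret of a round is thus a sum of $m$ nonnegative block contributions.

*The invariant.* The bases and indices depend on $\mu$ only through $v$. Hence the next posterior is Gaussian with precision $(\Gamma-\sigma^2\Pi_S)^{-1}+\sum x_tx_t^\top$, the sum running over the phase. If the columns of $M$ form an orthonormal basis of $S$, then

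$$
(\Gamma-\sigma^2\Pi_S)^{-1}-\Gamma^{-1}=\Gamma^{-1}M\big(\sigma^{-2}I-M^\top\Gamma^{-1}M\big)^{-1}M^\top\Gamma^{-1}.
$$

The trace of this matrix is at most $2\sigma^2mk(8/\rho^2)^2$. At most $16T\sigma^2/m$ phases are completed, so these increments total at most $2048Tk\sigma^4/\rho^4=2T$. The pulls add at most $T$. Since $d/\rho^2\ge T$, the invariant (7) holds by induction.

*The regret.* Fix a round $t$ and a block $b$. Let $E_b$ be the event

$$
\tfrac12\sigma\sqrt k\le\|v_b\|\le2\sigma\sqrt k,\qquad \max_i|u_{b,i}^\top g|\le\tfrac18\sigma\sqrt k.
$$

Given $\mathcal G$ and the bases, the vector $(u_{b,i}^\top g)_i$ is centered Gaussian with covariance at most $\rho^2I$. By Lemma D.4, with $Z$ standard normal,

$$
\Pr(E_b)\ge\Pr(k/4\le\chi_k^2\le4k)\cdot\Pr\big(|Z|\le k^{1/4}/46\big)^k.
$$

The right side is positive for every $k$ and tends to $1$ as $k\to\infty$. It is therefore at least an absolute constant $\kappa_0>0$, which does not depend on $\kappa_1$.

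Condition on $\mathcal G$, the bases, $g$, all the norms, and all indices except $J_b$, and suppose $E_b$ holds. Let $\mathbb P_j$ be the law of the observations in this phase before round $t$ when $J_b=j$. Let $\mathbb P_0$ be their law when the term $\|v_b\|\mathbf 1\{i_b=J_b\}$ is removed from the means. The chain rule for relative entropy gives

$$
\frac1k\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\|v_b\|^2}{2m}\cdot\frac{n-1}k\le\frac18.
$$

By the inequalities of Pinsker and Jensen, the agent chooses $i_b=J_b$ in round $t$ with probability at most $1/k+1/4\le3/4$. Any other choice contributes at least $\sigma\sqrt k/(4\sqrt m)$ to the regret.

Finally, $\Pr(\|\mu\|>1)\le d\rho^2\le1/\kappa_1$ because $T\ge d^2$. With $\kappa_1=8/\kappa_0$ we obtain

$$
R\ge Tm\cdot\frac{\kappa_0}8\cdot\frac{\sigma\sqrt k}{4\sqrt m}=\Omega\big((m^2k)^{1/4}\sqrt{dT}\big).\qquad∎
$$

### C.3 Proof of Lemma C.2

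Let $k=K-1$ and $q=\lceil4R/(kC)\rceil$. It suffices to prove

$$
\mathfrak R(C)\ge\tfrac16\big(\lfloor T/q\rfloor-6R\big).\tag{8}
$$

Indeed, (8) and $\mathfrak R(C)\ge R=\Omega(1)$ imply $\mathfrak R(C)=\Omega(T/q)$, which is the claim. Inequality (8) is trivial if $q>T$, so assume $q\le T$.

Since $4R/C\le d/4\le k\lfloor(d-1)/k\rfloor$, we have $qk\le d-1$. Use $q$ phases of length $\lfloor T/q\rfloor$. Phase $h$ offers $\mathbf e_d$ and $\mathbf e_{(h-1)k+1},\dots,\mathbf e_{hk}$. Leftover rounds offer only $\mathbf e_d$.

Under $\mu=\mathbf e_d/3$ with no attack, arms other than $\mathbf e_d$ are pulled at most $3R$ times in expectation. So some $\mathbf e_j$ with $j\le qk$ is pulled at most $6R/(qk)$ times with probability at least $1/2$.

Now take the parameter $\mathbf e_d/3+2\mathbf e_j/3$. The attacker subtracts $2/3$ whenever $\mathbf e_j$ is pulled, as long as its budget permits. Couple the two runs with the same noise and the same seed. On the event above the attack costs at most $4R/(qk)\le C$, so the runs coincide. In the phase containing $\mathbf e_j$, every other arm has gap at least $1/3$. This proves (8). ∎

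### C.4 Proof of Lemma C.3

We may assume $C>0$. Set

$$
\tau=\frac{\min\{1,d^2/R\}}{5760},\quad \rho=\frac{12\tau}{\sqrt d},\quad D=\lfloor d/2\rfloor,\quad k=\min\{N-1,\lfloor d/4\rfloor\},\quad q=\Big\lceil\frac{500R}{kC}\Big\rceil.
$$

Since $k\ge K/8$, the argument following (8) shows that it suffices to prove, for $q\le T$,

$$
\mathfrak R(C)\ge\tfrac34\big(\tau\lfloor T/q\rfloor-20R\big).\tag{9}
$$

*Step 1: an unattacked reference experiment.* Let $\mu=\tau\mathbf e_d+\theta$, where $\theta\sim\mathcal N(0,\rho^2I)$ on $\mathbf e_d^\perp$. The *safe* arm $\mathbf e_d$ is offered in every round. Use $q$ phases of length $\lfloor T/q\rfloor$, and offer only the safe arm in leftover rounds.

At the start of each phase, define $\Gamma$ on $\mathbf e_d^\perp$ by $\Gamma^{-1}=\rho^{-2}I+\sum x_tx_t^\top$, summing over all earlier pulls of arms other than the safe one. Let $S$ be the span of $D$ leading eigenvectors of $\Gamma$. Draw a fresh uniform orthonormal frame $u_1,\dots,u_k$ in $S$, and offer these *risky* arms throughout the phase.

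The contexts depend on $\theta$ only through the observed history. Hence, given the history and the agent's seed, $\theta$ is Gaussian with covariance $\Gamma$ and a mean $\bar\theta$ determined by the history.

Let $E$ be the event that $\|\theta\|\le24\tau=2\rho\sqrt d$ and $|u^\top\theta|\le\tau/2$ for every risky arm $u$ ever offered. Each such arm is uniform on the unit sphere of its $D$-dimensional subspace, given the past and $\theta$. There are at most $T^2$ of them. By Lemma D.4, $\Pr(E)\ge0.99$ if $\kappa$ is large enough.

On $E$ we have $\|\mu\|\le1$, and each risky pull costs at least $\tau/2$. The total number $n$ of risky pulls therefore satisfies $\mathbb E[n\mathbf 1_E]\le2R/\tau$. So there is a deterministic pair $(h,j)$ such that the number $n_{h,j}$ of pulls of $u_j$ in phase $h$ satisfies $\mathbb E[n_{h,j}\mathbf 1_E]\le2R/(\tau qk)$. By Markov's inequality, with probability at least $0.79$,

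$$
E\text{ holds},\qquad n\le\frac{20R}\tau\le\frac d{2\rho^2},\qquad n_{h,j}\le\frac{20R}{\tau qk}.\tag{10}
$$

*Step 2: a second parameter with the same posterior law.* Let $\mathcal G$ consist of the agent's seed and the history before phase $h$. From now on $\bar\theta$, $\Gamma$, $S$ and the frame refer to phase $h$.

Let $F\in\mathcal G$ be the event that at most $d/(2\rho^2)$ risky pulls precede this phase. Then (10) implies $F$. On $F$, the $D$-th smallest eigenvalue of $\sum x_tx_t^\top$ is at most $d/(2\rho^2(d-D))\le\rho^{-2}$. Thus $\Gamma\succeq(\rho^2/2)\Pi_S$.

On $F$, use auxiliary randomness to write $\theta=v+g$, where

$$
v\sim\mathcal N\big(0,\tfrac{\rho^2}2\Pi_S\big),\qquad g\sim\mathcal N\big(\bar\theta,\Gamma-\tfrac{\rho^2}2\Pi_S\big),
$$

and $v$, $g$ and the frame are independent given $\mathcal G$. Let $S'=S\cap\{u_i:i\ne j\}^\perp$ and $v'=\Pi_{S'}v$. Define

$$
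\theta'=\theta-v'+\|v'\|u_j
$$

on $F$, and put $\theta'=\theta$ outside $F$.

On $F$, condition on $\mathcal G$ and $(u_i)_{i\ne j}$. The vectors $v'$, $\theta-v'$ and $u_j$ are then independent. The first is isotropic Gaussian in $S'$, and the last is uniform on the unit sphere of $S'$. Hence $\|v'\|u_j$ has the same law as $v'$ and is independent of $\theta-v'$. It follows that

$$
\theta'\text{ and }\theta\text{ have the same conditional law given }\mathcal G.\tag{11}
$$

By construction, $u_i^\top\theta'=u_i^\top\theta$ for all $i\ne j$.

We have $\dim S'\ge d/4$, and $v'$ has variance $72\tau^2/d$ in each direction of $S'$. By Lemma D.4 and (11), outside an event of probability $e^{-\Omega(d)}$, the event $F$ implies

$$
\|v'\|\ge3\tau,\qquad |u_j^\top v'|\le\tau/2,\qquad \|\theta'\|\le24\tau.\tag{12}
$$

For large $\kappa$, (10) and (12) hold together with probability at least $3/4$. On their intersection,

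$$
u_j^\top\theta'=u_j^\top\theta-u_j^\top v'+\|v'\|\ge2\tau,\qquad |u_j^\top(\theta-\theta')|\le25\tau.
$$

*Step 3: the attack.* Draw $\theta'$ from the prior and let the true parameter be $\mu'=\tau\mathbf e_d+\theta'$. Run the first $h-1$ phases by the rule of Step 1, without corruption.

At the start of phase $h$, the environment draws $(\theta,u_1,\dots,u_k)$ from the conditional law given $(\mathcal G,\theta')$ that Step 2 defines. This law depends on $\mathcal G$ only through $\bar\theta$, $\Gamma$ and $F$, so the environment does not need the agent's seed. It offers this frame and the safe arm during phase $h$, and only the safe arm afterwards. Whenever $u_j$ is pulled, the attacker adds $u_j^\top(\theta-\theta')$, unless doing so would exceed the budget.

By (11), the joint law of the seed, the earlier history, $\theta$, $\theta'$ and the frame is the same as in Step 2. Couple the two experiments so that these objects and the noise in phase $h$ agree. The agent then sees identical rewards in phase $h$ for as long as the budget lasts. On (10) and (12) the attack costs at most

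$$
25\tau\cdot\frac{20R}{\tau qk}\le C,
$$

so the budget lasts for the whole phase.

On this event $\|\mu'\|\le1$, the arm $u_j$ has true mean at least $2\tau$, and every other arm has true mean at most $\tau$. The regret is at least $\tau(\lfloor T/q\rfloor-n_{h,j})\ge\tau\lfloor T/q\rfloor-20R$. This proves (9). ∎

## Appendix D: Inequalities

**Lemma D.1.** *Let $W_t>-1$ be bounded and $\mathcal F_{t+1}$-measurable. With probability at least $1-e^{-L}$,*

$$
\sum_{t\le T}\ln(1+W_t)\le\sum_{t\le T}\mathbb E_tW_t+L.
$$

*Proof.* Since $1+x\le e^x$, the product $\prod_t(1+W_t)e^{-\mathbb E_tW_t}$ is a nonnegative supermartingale. Apply Markov's inequality. ∎

**Lemma D.2 (Azuma–Hoeffding).** *If $X_t\in[-2,2]$ is $\mathcal F_{t+1}$-measurable, then $\sum_{t\le T}(X_t-\mathbb E_tX_t)\le\sqrt{8TL}$ with probability at least $1-e^{-L}$.*

**Lemma D.3 (Kiefer and Wolfowitz, 1960).** *For finitely many vectors $\phi_i$ spanning $r$ dimensions, there is a distribution $\pi$, called an optimal design, such that $\phi_i\phi_i^\top\preceq r\sum_j\pi(j)\phi_j\phi_j^\top$ for every $i$.*

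**Lemma D.4 (Gaussian and spherical bounds).**

1. *If $X,X'$ are centered Gaussian vectors with $\operatorname{Cov}X\preceq\operatorname{Cov}X'$, then $\Pr(X\in\mathcal K)\ge\Pr(X'\in\mathcal K)$ for every symmetric convex set $\mathcal K$ (Anderson, 1955).*
2. *If $u$ is uniform on the unit sphere of a $D$-dimensional subspace and $\theta$ is fixed, then $\Pr(|u^\top\theta|>a\|\theta\|)\le2e^{-Da^2/2}$ for $a>0$.*
3. *A standard normal $Z$ satisfies $\Pr(|Z|>a)\le2e^{-a^2/2}$ for $a>0$, and $\Pr(\chi_D^2\notin[D/2,4D])\le2e^{-D/16}$.*
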